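# A Short Convergence Proof for DoCoFL

Claude

*Autonomous unpublished manuscript*

## Abstract

DoCoFL (Dorfman et al., 2023) reduces downlink traffic in cross-device federated learning by letting each client rebuild the model from an old copy and a compressed correction. Its convergence proof bounds the reconstruction error in terms of earlier reconstruction errors, and solves this recursion by strong induction. We give a proof in which no recursion arises. When the client sampling noise is measured at the server's model, the theorem follows from three elementary inequalities between four time averages. The proof covers all compression levels and recovers every term of the original rate with a smaller constant. It also improves the dependence on client heterogeneity.

## 1 Introduction

In federated learning (FL), a parameter server (PS) trains a model with the help of clients that keep their data locally. Communication is often the limiting resource. The downlink is especially hard to compress in the cross-device setting, since a client that has never participated holds no state against which an update could be encoded.

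Dorfman et al. (2023) proposed DoCoFL for this setting. A client downloads a recent model, the *anchor*, ahead of time. When its round arrives, it receives only a compressed *correction*. Their main result (Theorem 3.4 there) shows that, with exact anchors and an exact uplink, the compression and the age of the anchors affect only lower-order terms of the non-convex convergence rate.

The difficulty is a feedback loop. A client's error depends on the recent updates, and those updates were computed from inexact models. The original proof follows this loop round by round. It establishes a bound with nested geometric sums by strong induction, and then reorders these sums to make them telescope. Altogether it uses ten lemmas. We know of no other proof of the theorem.

In this work, we choose a decomposition of the update for which the loop never has to be solved. One part is a martingale difference whose variance bound does not involve the clients' errors. The other part contains all of the feedback, and we never estimate its size, because it cancels against a term of the descent inequality.

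**Contributions.**

- We give a self-contained proof of the DoCoFL theorem. It uses no error recursion, geometric series, virtual iterates, or auxiliary Lyapunov function.
- We show that the same argument improves the deterministic term of the rate. When the relative compression error is at most one, heterogeneity and anchor age enter as a sum instead of a product.
- We make explicit a condition on client sampling that the original proof uses implicitly, and show that it cannot be dropped.

## 2 Background and Related Work

We review the closest analyses and identify the ideas we take from them.

### 2.1 Compressed vs. Delayed Models

**Compressed Models.** Philippenko & Dieuleveut (2021) study an exact server model whose clients hold compressed copies. They control the error through a persistent memory, a contraction inequality, and a Lyapunov function. DoCoFL needs no such memory, and its error recursion is solved in Lemma C.2 of Dorfman et al. (2023). Later analyses of related mechanisms concern other algorithms and objectives. Hu et al. (2026) treat differential downlink coding for strongly convex losses, and Iosub & Levy (2026) treat anchored uplink compression for convex losses.

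**Delayed Models.** In asynchronous SGD, gradients are evaluated at old iterates. Lian et al. (2015) keep the negative squared-update term of the descent inequality and use it to pay for the delay. We borrow this cancellation. We also split a sum of recent updates into a drift and an orthogonal noise, as do Lian et al. (2015), Stich & Karimireddy (2019), and Dorfman et al. (2023). An additive dependence on delay and relative noise is known for asynchronous SGD (Stich et al., 2021), and our Corollary 3.6 is its analogue for DoCoFL.

### 2.2 Oracle Noise vs. Sampling Noise

Lian et al. (2015) assume a uniform bound on the gradient noise. In DoCoFL, sampling heterogeneous clients creates additional noise with no such bound. Its variance can be computed from the covariances of the participation indicators, a standard approach that we follow (Chen et al., 2020; Fraboni et al., 2021). However, if the update is centered at its conditional mean, this variance depends on the clients' inexact models, and the recursion returns.

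### 2.3 Combining the Ingredients

Dorfman et al. (2023, Lemma C.1) bound a second moment by adding and subtracting the local gradients at the server's model. We use this comparison to *define* the noise. This is the step that lets the cancellation of Lian et al. (2015) remove the feedback entirely.

## 3 Analysis of DoCoFL

After fixing the setting, we introduce the decomposition in §3.1 and the sampling condition in §3.2. The theorem and its complete proof are in §3.3.

**Preliminaries.** The objective is $f=\frac1N\sum_{i=1}^N f_i$ on $\mathbb R^d$. It is bounded below by $f^*$, and every $\nabla f_i$ is $\beta$-Lipschitz. The PS creates an anchor every $K$ rounds and keeps the last $\mathcal V$ of them, so an anchor is at most $\mathcal T:=K\mathcal V\ge1$ rounds old. As in the original theorem, only the corrections are compressed, by an operator $\mathcal C_c$.

In round $t$, a set $\mathcal S_t$ of $S$ clients participates. Client $i\in\mathcal S_t$ holds the anchor $y_t^i$, builds the estimate $\hat w_t^i$, and returns a stochastic gradient $\hat g_t^i$ of $f_i$ at $\hat w_t^i$:

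$$
y_t^i=w_{t-\tau_t^i},\qquad
\hat w_t^i=y_t^i+\mathcal C_c(w_t-y_t^i),\qquad
\hat g_t=\frac1S\sum_{i\in\mathcal S_t}\hat g_t^i,\qquad
w_{t+1}=w_t-\eta\hat g_t .
$$

Following the original analysis, the ages $\tau_t^i$ are arbitrary fixed integers in $[0,\min\{t,\mathcal T\}]$. Corollary 3.7 allows random ages.

Let $\mathcal F_t$ be generated by the participants, anchors, corrections, and gradients of rounds $0,\dots,t-1$. It does not include advance notifications for later rounds. We use the three assumptions of Dorfman et al. (2023), with the conditioning written out.

**Assumption 3.1.** Given $\mathcal F_t$, $\mathcal S_t$, and the anchors and estimates of round $t$, the errors $\hat g_t^i-\nabla f_i(\hat w_t^i)$, $i\in\mathcal S_t$, are independent, with mean zero and second moment at most $\sigma^2$.

**Assumption 3.2.** For all $w$, we have $\frac1N\sum_{i=1}^N\|\nabla f_i(w)\|^2\le G^2+B^2\|\nabla f(w)\|^2$.

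**Assumption 3.3.** Given $\mathcal F_t$, $\mathcal S_t$, and the anchors of round $t$, each call to the compressor satisfies $\mathbb E\|\mathcal C_c(x)-x\|^2\le\omega^2\|x\|^2$.

The compressor may be biased, and $\omega\ge0$ may be arbitrarily large. Since the gradients grow at most linearly, these assumptions make all the random vectors below square-integrable.

### 3.1 Overview

Write $\nabla_t:=\nabla f(w_t)$. We split the aggregated gradient as $\hat g_t=u_t+\xi_t$, where

$$
\begin{aligned}
u_t&:=\nabla_t+\frac1S\sum_{i\in\mathcal S_t}\big(\nabla f_i(\hat w_t^i)-\nabla f_i(w_t)\big),\\
\xi_t&:=\underbrace{\frac1S\sum_{i\in\mathcal S_t}\big(\hat g_t^i-\nabla f_i(\hat w_t^i)\big)}_{\text{(i) oracle noise}}
+\underbrace{\frac1S\sum_{i\in\mathcal S_t}\nabla f_i(w_t)-\nabla_t}_{\text{(ii) sampling noise at }w_t}.
\end{aligned}\tag{1}
$$

The direction $u_t$ is not the conditional mean of $\hat g_t$, and it may be correlated with $\xi_t$. This does no harm, because we separate the two only through $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. In return, we can bound $\xi_t$ as if there were no compression.

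### 3.2 Client Participation

**Assumption 3.4.** With $p:=S/N$, for all $t$ and all clients $i\ne j$,

$$
\mathbb P(i\in\mathcal S_t\mid\mathcal F_t)=p,\qquad
\mathbb P(i,j\in\mathcal S_t\mid\mathcal F_t)\le p^2 .
$$

This holds when each round uses an independent, uniformly random set of $S$ clients, however early they are notified. It also holds when a fraction $p$ of each of several fixed groups is drawn in this way, independently across groups.

Dorfman et al. (2023) list only $\mathbb P(i\in\mathcal S_t)=p$ as a requirement. The proof of their Lemma C.1, however, takes participation to be independent of the optimization process, and treats the participation indicators as independent. Assumption 3.4 is weaker than these properties. Unlike independence of the indicators, it is compatible with $|\mathcal S_t|=S<N$. Appendix A shows that the rate can fail if only the marginal probabilities are prescribed.

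### 3.3 Convergence Guarantee

**Theorem 3.5.** *Suppose Assumptions 3.1–3.4 hold, and set*

$$
M=f(w_0)-f^*,\qquad \tilde\sigma^2=\sigma^2+4(1-p)G^2,\qquad \gamma=1+(1-p)\frac{B^2}{S}.
$$

*For every $0<\eta\le\eta_1:=\frac1{16\gamma\beta(\omega\mathcal T+1)}$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w_t)\|^2\le
\frac83\left(\frac{M}{\eta T}+\frac{\beta\tilde\sigma^2}{S}\,\eta+\frac{\beta^2\omega^2\mathcal T\tilde\sigma^2}{S}\,\eta^2\right).\tag{2}
$$

*Consequently, for a suitable $\eta$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w_t)\|^2\le
\frac{16}{3}\sqrt{\frac{M\beta\tilde\sigma^2}{TS}}
+\frac{16}{3}\,\frac{(M^2\beta^2\omega^2K\mathcal V\tilde\sigma^2)^{1/3}}{T^{2/3}S^{1/3}}
+\frac{128}{3}\,\frac{\gamma M\beta(\omega K\mathcal V+1)}{T}.\tag{3}
$$

Eq. (3) is the rate of Dorfman et al. (2023, Theorem 3.4). The corresponding constants in their Appendix C are $4\sqrt2$, $8\cdot12^{1/3}$, and $120$. Our argument has two further consequences, which we derive in Appendix B.

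**Corollary 3.6.** *For a suitable $\eta$, the last term of Eq. (3) can be replaced by $\mathcal O\big(M\beta(\gamma+\omega\mathcal T+\omega\sqrt{\gamma\mathcal T})/T\big)$. If $\omega\le1$, the entire rate becomes*

$$
\mathcal O\left(\sqrt{\frac{M\beta\tilde\sigma^2}{TS}}+\frac{M\beta(\gamma+\omega K\mathcal V)}{T}\right).
$$

**Corollary 3.7.** *Suppose the ages $\tau_t^i\le\min\{t,\mathcal T\}$ are random, and may depend on the past and on $\mathcal S_t$. Then Eq. (2) holds with its last term multiplied by $9$, so the order of the rate in Eq. (3) is unchanged.*

*Proof of Theorem 3.5.* Let $A$, $U$, $X$, and $D$ be the averages over $t=0,\dots,T-1$ of

$$
\mathbb E\|\nabla_t\|^2,\qquad \mathbb E\|u_t\|^2,\qquad \mathbb E\|\xi_t\|^2,\qquad \mathbb E\|u_t-\nabla_t\|^2,
$$

respectively. We prove three inequalities between these numbers.

**Bounding the noise.** Both parts of $\xi_t$ in Eq. (1) have mean zero given $\mathcal F_t$. By Assumption 3.1, part (i) is orthogonal to part (ii) in expectation and has second moment at most $\sigma^2/S$.

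For part (ii), let $x_i=\nabla f_i(w_t)$, and let $(c_{ij})$ be the covariance matrix of the indicators $\mathbf 1_{\{i\in\mathcal S_t\}}$ given $\mathcal F_t$. Its rows sum to zero because $|\mathcal S_t|$ is constant, and its off-diagonal entries are non-positive. Hence $\sum_j|c_{ij}|=2c_{ii}=2p(1-p)$, and the conditional second moment of (ii) is

$$
\frac1{S^2}\sum_{i,j}c_{ij}\,x_i^\top x_j
\le\frac1{S^2}\sum_{i,j}|c_{ij}|\,\frac{\|x_i\|^2+\|x_j\|^2}{2}
=\frac{2(1-p)}{S}\cdot\frac1N\sum_{i}\|x_i\|^2 .
$$

Applying Assumption 3.2 and averaging over $t$ gives

$$
X\le\frac{\tilde\sigma^2}{S}+2\gamma A.\tag{4}
$$

**Bounding the effect of compression.** By Jensen's inequality, smoothness, and Assumption 3.3,

$$
\mathbb E\|u_t-\nabla_t\|^2
\le\beta^2\,\mathbb E\Big[\frac1S\sum_{i\in\mathcal S_t}\|\hat w_t^i-w_t\|^2\Big]
\le\beta^2\omega^2\,\mathbb E\Big[\frac1S\sum_{i\in\mathcal S_t}\|w_t-w_{t-\tau_t^i}\|^2\Big].\tag{5}
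$$

By Assumption 3.4, the last expectation equals $\frac1N\sum_{i=1}^N\mathbb E\|w_t-w_{t-\tau_t^i}\|^2$. For any fixed age $\tau\le\min\{t,\mathcal T\}$,

$$
\mathbb E\|w_t-w_{t-\tau}\|^2
=\eta^2\,\mathbb E\Big\|\sum_{k=t-\tau}^{t-1}u_k+\sum_{k=t-\tau}^{t-1}\xi_k\Big\|^2
\le2\eta^2\sum_{k=\max\{0,t-\mathcal T\}}^{t-1}\big(\mathcal T\,\mathbb E\|u_k\|^2+\mathbb E\|\xi_k\|^2\big).
$$

Here we used Cauchy–Schwarz for the first sum, and the orthogonality of the martingale differences $\xi_k$ for the second. Each index $k$ appears for at most $\mathcal T$ values of $t$, so averaging over $t$ gives

$$
D\le2\beta^2\omega^2\eta^2\mathcal T\,(\mathcal TU+X).\tag{6}
$$

**Descent.** By smoothness and $\mathbb E[\nabla_t^\top\xi_t]=0$,

$$
\mathbb E[f(w_{t+1})-f(w_t)]\le-\eta\,\mathbb E[\nabla_t^\top u_t]+\beta\eta^2\big(\mathbb E\|u_t\|^2+\mathbb E\|\xi_t\|^2\big).
$$

Substitute $2\nabla_t^\top u_t=\|\nabla_t\|^2+\|u_t\|^2-\|u_t-\nabla_t\|^2$, average over $t$, and use $f(w_T)\ge f^*$. This gives

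$$
A+U\le\frac{2M}{\eta T}+D+2\beta\eta\,(U+X).\tag{7}
$$

**Combining the bounds.** Inserting Eq. (6) into Eq. (7), we get

$$
A+U\le\frac{2M}{\eta T}
+\underbrace{\big(2\beta\eta+2\beta^2\omega^2\eta^2\mathcal T^2\big)}_{=:\mu}\,U
+\underbrace{\big(2\beta\eta+2\beta^2\omega^2\eta^2\mathcal T\big)}_{=:\lambda}\,X .
$$

For $\eta\le\eta_1$ we have $\beta\omega\eta\mathcal T\le1$, and therefore $\lambda\le\mu\le2\beta\eta(1+\omega\mathcal T)\le\frac1{8\gamma}$. Since $\mu\le1$, the terms in $U$ can be dropped. Since $\lambda\le\frac1{8\gamma}$, Eq. (4) gives $\lambda X\le\lambda\tilde\sigma^2/S+A/4$. Thus

$$
\frac34A\le\frac{2M}{\eta T}+\frac{\lambda\tilde\sigma^2}{S},
$$

which is Eq. (2).

It remains to tune the learning rate in the usual way. Take $\eta=\min\{\eta_1,\eta_2,\eta_3\}$, where

$$
\eta_2=\Big(\frac{MS}{\beta\tilde\sigma^2T}\Big)^{1/2},\qquad
\eta_3=\Big(\frac{MS}{\beta^2\omega^2\mathcal T\tilde\sigma^2T}\Big)^{1/3},
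$$

and a zero denominator gives $+\infty$. (If $M=0$, then $w_0$ is a minimizer and $\eta=0$ suffices.) The last two terms in the parentheses of Eq. (2) are at most $M/(\eta_2T)$ and $M/(\eta_3T)$. Also, $1/\eta\le1/\eta_1+1/\eta_2+1/\eta_3$. Hence

$$
A\le\frac{8M}{3T}\Big(\frac1{\eta_1}+\frac2{\eta_2}+\frac2{\eta_3}\Big),
$$

which is Eq. (3). $\square$

## 4 Conclusion

We proved the convergence theorem for DoCoFL from one noise bound, one compression bound, and one descent inequality. Measuring the sampling noise at the server's model places all of the feedback in a single term, and that term cancels. Like the original theorem, our result assumes exact anchors and an exact uplink.

## References

Chen, W., Horváth, S., and Richtárik, P. Optimal client sampling for federated learning. arXiv:2010.13723, 2020.

Dorfman, R., Vargaftik, S., Ben-Itzhak, Y., and Levy, K. Y. DoCoFL: Downlink compression for cross-device federated learning. In *ICML*, 2023. arXiv:2302.00543.

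Durrett, R. *Probability: Theory and Examples*. Cambridge University Press, 5th edition, 2019.

Fraboni, Y., Vidal, R., Kameni, L., and Lorenzi, M. A general theory for client sampling in federated learning. arXiv:2107.12211, 2021.

Hu, C.-H., Chen, Z., and Larsson, E. G. Mixed-timescale differential coding for downlink model broadcast in wireless federated learning. arXiv:2607.13119, 2026.

Iosub, R. and Levy, K. Y. Do compress, feel uncompressed: Aggressive communication compression via double momentum. arXiv:2612.32490, 2026.

Lian, X., Huang, Y., Li, Y., and Liu, J. Asynchronous parallel stochastic gradient for nonconvex optimization. In *NIPS*, 2015. arXiv:1506.08272.

Philippenko, C. and Dieuleveut, A. Preserved central model for faster bidirectional compression in distributed settings. In *NeurIPS*, 2021. arXiv:2102.12528.

Stich, S. U. and Karimireddy, S. P. The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication. arXiv:1909.05350, 2019.

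Stich, S. U., Mohtashami, A., and Jaggi, M. Critical parameters for scalable distributed learning with large batches and asynchronous updates. In *AISTATS*, 2021. arXiv:2103.02351.

## A Insufficiency of Equal Participation Probabilities

We show that the rate can fail without the pairwise condition in Assumption 3.4, even with no compression.

Let $d=1$, $N=2S$, $w_0=1$, and $\sigma=\omega=0$. Half of the clients have $f_i(w)=\frac12w^2+w$, and the other half have $f_i(w)=\frac12w^2-w$. Then $f(w)=\frac12w^2$, $\beta=G=B=1$, $M=\frac12$, $\tilde\sigma^2=2$, and $\gamma\le2$. In each round, an independent fair coin selects one of the two halves, so $\mathbb P(i\in\mathcal S_t\mid\mathcal F_t)=S/N$.

The quantities $a_t:=\mathbb E|\nabla f(w_t)|^2=\mathbb E[w_t^2]$ satisfy

$$
a_0=1,\qquad a_{t+1}=(1-\eta)^2a_t+\eta^2 ,
$$

whatever the value of $S$. There are three cases.

- If $\eta>1$, then $a_t\ge1$ for all $t$.
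- If $T^{-1/2}\le\eta\le1$, then $a_t\ge\eta/2$ for all $t$, because $(1-\eta)^2\frac\eta2+\eta^2\ge\frac\eta2$.
- If $0\le\eta<T^{-1/2}$, then $a_t\ge(1-\eta)^{2t}\ge1-2\eta t\ge\frac12$ for $0\le t\le\sqrt T/4$.

Thus $\frac1T\sum_{t<T}a_t\ge\frac1{8\sqrt T}$ for every learning rate. For $S=T$, however, the right-hand side of Eq. (3) is $\mathcal O(1/T)$.

## B Proofs of the Corollaries

### B.1 Proof of Corollary 3.6

The proof of Eq. (2) uses the bound on $\eta$ only to ensure that $\mu\le1$ and $\lambda\le\frac1{8\gamma}$. Redefine

$$
\frac1{\eta_1}:=\beta\big(32\gamma+2\omega\mathcal T+6\omega\sqrt{\gamma\mathcal T}\big).
$$

For $\eta\le\eta_1$ we have $\mu\le\frac1{16}+\frac12\le1$ and $\lambda\le\frac1{16\gamma}+\frac1{18\gamma}\le\frac1{8\gamma}$. The same tuning now proves the first claim.

If $\omega\le1$, then $\omega\sqrt{\gamma\mathcal T}\le\sqrt{\gamma\cdot\omega\mathcal T}\le\gamma+\omega\mathcal T$. Moreover, with $R:=\sqrt{M\beta\tilde\sigma^2/(TS)}$, the middle term of Eq. (3) is a constant multiple of

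$$
R^{2/3}\Big(\frac{M\beta\omega^2\mathcal T}{T}\Big)^{1/3}\le R+\frac{M\beta\omega\mathcal T}{T}.
$$

This proves the second claim. $\square$

### B.2 Proof of Corollary 3.7

Fixed ages were used only to pass from Eq. (5) to Eq. (6). For random ages we use Doob's $L^2$ maximal inequality (Durrett, 2019, §4.4): a square-integrable martingale $Z_s,\dots,Z_t$ satisfies $\mathbb E\max_j\|Z_j\|^2\le4\,\mathbb E\|Z_t\|^2$.

Fix $t$, let $s=\max\{0,t-\mathcal T\}$, and put $Z_j=\sum_{k=s}^{j-1}\xi_k$ for $s\le j\le t$. Doob's inequality and the triangle inequality in $L^2$ give

$$
\mathbb E\max_j\|Z_t-Z_j\|^2\le9\,\mathbb E\|Z_t\|^2=9\sum_{k=s}^{t-1}\mathbb E\|\xi_k\|^2 .
$$

The last expectation in Eq. (5) is therefore at most

$$
\mathbb E\max_{s\le j\le t}\|w_t-w_j\|^2\le2\eta^2\sum_{k=s}^{t-1}\big(\mathcal T\,\mathbb E\|u_k\|^2+9\,\mathbb E\|\xi_k\|^2\big).
$$

So Eq. (6) holds with $9X$ in place of $X$. This leaves $\mu$ unchanged and turns $\lambda$ into $2\beta\eta+18\beta^2\omega^2\eta^2\mathcal T$. The learning rates in Theorem 3.5 satisfy $\beta\omega\eta\mathcal T\le\frac1{16}$, so we still have $\lambda\le2\beta\eta(1+\omega\mathcal T)\le\frac1{8\gamma}$. The rest of the proof applies unchanged. $\square$
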